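# Cycle-Edge Message Passing: A Sharp Adversarial Threshold and the Optimal Sample Complexity Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen both exact recovery theorems of Lerman and Shi for cycle-edge message passing (CEMP) in group synchronization. Under adversarial corruption, we raise the admissible ratio of corrupted cycles from $1/4$ to $1/3$ and show that no nonincreasing reweighting admits a uniform guarantee beyond $1/3$. We then consider uniform corruption with edge probability $p$ and inlier probability $q$, where previous guarantees for CEMP require at least $np^2\gtrsim q^{-4}\log n$. For metrics of negative type and any $\alpha>0$, we prove that $np^2\ge q^{-2-\alpha}\log n$ yields uniformly accurate estimates on compact groups and exact recovery on finite groups. The exponent $2$ is optimal. For exact recovery on $SO(3)$ with the chordal metric, we lower the best known exponent for CEMP from $14/3$ to $10/3+\alpha$.

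## 1 Introduction

Group synchronization is the task of recovering group elements from measurements of their ratios, many of which may be wrong. Lerman and Shi [1] introduced CEMP, which estimates the error of each measurement from the triangles containing it. They proved exact recovery under adversarial and uniform corruption. They also asked which reweighting is best, and whether a method of this type can attain the optimal dependence on the inlier probability. This paper addresses both questions.

### 1.1 Problem Formulation

Let $\mathcal G$ be a compact group whose topology is given by a bi-invariant metric $d_{\mathcal G}\le1$, and let $D(g)=d_{\mathcal G}(g,\mathrm{id})$. The vertices of a graph $G([n],E)$, $n\ge3$, carry unknown elements $g_i^*$. On each edge we observe $g_{ij}=g_{ji}^{-1}$. The goal is to estimate the corruption levels
$$s_{ij}^*=d_{\mathcal G}(g_{ij},g_i^*g_j^{*-1}).$$
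Edges are either good or bad. Good edges have $s^*_{ij}=0$ in the noiseless case. When they form a connected graph, knowing all $s_{ij}^*$ is equivalent to knowing the $g_i^*$ up to a common right factor [1].

Let $N_{ij}$ be the set of common neighbors of $i$ and $j$. Let $G_{ij}$ consist of those $k\in N_{ij}$ for which $ik$ and $jk$ are good, and let $B_{ij}=N_{ij}\setminus G_{ij}$. These sets index the good and bad cycles of $ij$. We study two models.

* **Adversarial corruption with ratio $\lambda$.** Every edge satisfies $N_{ij}\neq\emptyset$ and $|B_{ij}|\le\lambda|N_{ij}|$. Bad measurements are arbitrary.
* **Uniform corruption.** The graph is Erdős–Rényi with edge probability $p$. Independently, each $g_{ij}$ is correct with probability $q$ and Haar distributed otherwise. Our $q$ is denoted by $q_g$ in [1].

### 1.2 Short Description of the Main Idea

Under uniform corruption, the initial CEMP estimate of an edge has signal of order $q^2$ and noise of order $(np^2)^{-1/2}$. The analysis in [1] needs the signal to dominate, which forces $np^2\gtrsim q^{-4}$.

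We show that CEMP makes progress even while noise dominates each estimate. Reweighting tilts the outliers slightly toward the truth. A step with parameter $\beta$ turns a bias $\mu$ into a bias of order $\beta\mu^2$, and $\beta$ may be almost as large as $\sqrt{np^2}$. The initial bias $q$ therefore grows once $np^2q^2$ is large. The difficulty is that all iterations reuse the same data, and that their nonlinear terms can be much larger, entry by entry, than the signal.

### 1.3 Contribution of This Work

**Sharp adversarial threshold:** CEMP with hard thresholding converges linearly and is stable to noise for $\lambda<1/3$ (Theorem 1). This constant is optimal among nonincreasing reweightings (Theorem 3). For exponential reweighting we improve $1/5$ to $0.28$ (Theorem 2).

**Optimal exponent under uniform corruption:** Theorem 4, our principal result, attains the exponent $2+\alpha$. It uses the update rule of [1], with all triangles and no sample splitting. The only change is that the parameters $\beta_t$ are not monotone.

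**Continuous groups:** With a fixed metric, we obtain exact recovery on Lie groups with exponent $2+4/\dim\mathcal G+\alpha$. A simpler argument gives the exponent $2$ for all infinite groups if the metric may depend on $q$ (Proposition 1).

### 1.4 Organization of the Paper

Section 2 discusses earlier work and Section 3 recalls CEMP. Sections 4 and 5 treat adversarial and uniform corruption. Section 6 lists what remains open. The appendix contains two supplementary proofs.

## 2 Related Works

### 2.1 Methods Based on Cycle Consistency

The adversarial theorems of [1] assume $\lambda<1/4$ for hard thresholding and $\lambda<1/5$ for exponential reweighting. Later work treats longer cycles [2] and camera locations [3], but we know of no improvement of these constants. They describe CEMP and not identifiability: without noise, the median cycle inconsistency of an edge equals $s_{ij}^*$ whenever $\lambda<1/2$.

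Under uniform corruption, [1] obtains the exponent $4$ for $\mathbb Z_2$ and $S_N$, and $8$ for $SO(2)$ and $SO(3)$. The closest later result is due to Li, Shi and Lerman [2], who obtain $14/3$ for $SO(3)$ with triangles, and smaller exponents with longer cycles. The exponent $2$ was known for a mode estimator [1] and for the global minimizer of a nonconvex quadratic program [4]. Both results require a continuous group and noiseless inliers.

### 2.2 Spectral and Energy Minimization Methods

For finite groups such as $S_N$, spectral and projected power methods succeed when $npq^2\gtrsim\log n$ [5, 6], which is the information-theoretic order [7]. Triangle-based estimates cannot match this dependence on $p$. For rotations, exact recovery by $\ell_1$ minimization is studied in [8, 9].

### 2.3 Analysis of Message Passing

CEMP updates were expressed through matrix products in [2, 10]. Our recursion for the bias is analogous to state evolution for approximate message passing [11]. Efron–Stein arguments were applied to that algorithm in [12]. We use the matrix Efron–Stein inequality of Paulin, Mackey and Tropp [13].

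## 3 Cycle-Edge Message Passing

The inconsistency of a triangle is $d_{ij,k}=D(g_{ij}g_{jk}g_{ki})$. CEMP lets $s_{ij}(0)$ be the mean of $d_{ij,k}$ over $k\in N_{ij}$, and iterates
$$s_{ij}(t+1)=\frac{\sum_{k\in N_{ij}}\omega_t(s_{ik}(t))\,\omega_t(s_{jk}(t))\,d_{ij,k}}{\sum_{k\in N_{ij}}\omega_t(s_{ik}(t))\,\omega_t(s_{jk}(t))}.\tag{1}$$
CEMP-A uses $\omega_t(x)=\mathbf 1\{x\le1/\beta_t\}$, and we say that it *retains* the edges of weight one. CEMP-B uses $\omega_t(x)=\exp(-\beta_tx)$. We write $\epsilon(t)=\max_{ij\in E}|s_{ij}(t)-s_{ij}^*|$.

Replacing $g_{jk}$ and $g_{ki}$ by their true values turns $d_{ij,k}$ into $s_{ij}^*$. Bi-invariance thus gives the basic inequality of [1],
$$|d_{ij,k}-s_{ij}^*|\le\min\{1,\ s_{ik}^*+s_{jk}^*\}.\tag{2}$$

## 4 Theory for Adversarial Corruption

The inductions in [1] track only $\epsilon(t)$. We also track a lower bound on $s_{ij}(t)$ that scales with $s_{ij}^*$, which is available because inconsistencies are nonnegative.

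### 4.1 Exact Recovery and Stability

**Theorem 1.** *Assume adversarial corruption with ratio $\lambda<1/3$, and $s_{ij}^*\le\delta$ on good edges, where $\delta\ge0$. Suppose that the thresholds $\tau_t=1/\beta_t$ of CEMP-A satisfy*
$$\tau_0\ge\lambda+3\delta,\qquad \tau_{t+1}\ge\frac{2\lambda}{1-\lambda}\,\tau_t+4\delta .$$
*Then $\epsilon(t)\le\tau_t-\delta$ for all $t\ge0$.*

With equalities, $\tau_t$ converges linearly to $4(1-\lambda)\delta/(1-3\lambda)$. The contraction factor $2\lambda/(1-\lambda)$ improves the factor $4\lambda$ of [1].

*Proof.* We prove the claim by induction, together with
$$s_{ij}(t)\ge(1-\lambda)(s_{ij}^*-2\delta).\tag{3}$$
By (2), inequality (3) holds whenever good cycles carry at least a fraction $1-\lambda$ of the weight. This is the case at $t=0$, where also $\epsilon(0)\le\lambda+2\delta$.

If both claims hold at time $t$, every good edge is retained. Good cycles therefore carry at least a fraction $1-\lambda$ of the next weights, which gives (3) at time $t+1$. By (3) at time $t$, each retained edge has $s^*_{ij}\le\tau_t/(1-\lambda)+2\delta$. Hence (2) yields
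$$\epsilon(t+1)\le2(1-\lambda)\delta+2\lambda\Big(\frac{\tau_t}{1-\lambda}+2\delta\Big)\le\tau_{t+1}-\delta.\qquad\square$$

**Theorem 2.** *Assume noiseless adversarial corruption with ratio $0<\lambda\le0.28$. Run CEMP-B with $\beta_t=r^t\beta_0$, where $0<\beta_0\le1/(11\lambda)$ and $1<r\le\frac{15}{14}\log\frac{1-\lambda}{\lambda}$. Then $\epsilon(t)\le 28r/(75\beta_t)$ for all $t\ge0$.*

The range of $r$ is nonempty, since $\log(0.72/0.28)>0.94$.

*Proof.* For $y\ge0$,
$$\frac{y}{1+\exp y}\le0.28\qquad\text{and}\qquad\frac{y}{1+\exp y}\le\frac y4+0.07.\tag{4}$$
The first inequality holds because the minimum of $0.28(1+\exp y)-y$ is $1.28+\log0.28>0$. The second is immediate for $y\ge\log3$. On $[0,\log3]$, convexity gives $(1+\exp y)^{-1}-\frac14\le\frac14(1-y/\log3)$, and it remains to note that $(\log3)/16<0.07$.

Put $c_1=28/75$ and $c_2=7/75$. We show by induction that
$$\epsilon(t)\le rc_1/\beta_t,\qquad s_{ij}(t)\ge\tfrac34s_{ij}^*-rc_2/\beta_t .$$
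Both hold at $t=0$, since $\epsilon(0)\le\lambda\le c_2/\beta_0$. Assume them at time $t$ and fix an edge $ij$. If $B_{ij}=\emptyset$, its estimate is exact. Otherwise let $x_k=s_{ik}^*+s_{jk}^*$ and $y_k=\frac34\beta_tx_k$.

A good cycle has weight at least $\exp(-2rc_1)$, and a bad cycle has weight at most $\exp(2rc_2-y_k)$. Rescale the weights so that the good ones sum to $1$. Since $\exp(2r(c_1+c_2))\le|G_{ij}|/|B_{ij}|$, the bad weights become $v_k/|B_{ij}|$ with $v_k\le\exp(-y_k)$. For any numbers $z_k\ge0$,
$$\frac{\sum_{k\in B_{ij}}v_kz_k}{\sum_{k\in B_{ij}}(1+v_k)}\le\max_k\frac{z_k}{1+\exp y_k}.$$
Taking $z_k=x_k$ and using (2) and (4) gives $|s_{ij}(t+1)-s_{ij}^*|\le c_1/\beta_t$. Next take $z_k=\min(x_k,s_{ij}^*)$. This bounds $s_{ij}^*-d_{ij,k}$ from above, and $y_k\ge\frac34\beta_tz_k$. So (4) gives $s_{ij}^*-s_{ij}(t+1)\le s_{ij}^*/4+c_2/\beta_t$. $\square$

### 4.2 Optimality of the Constant $1/3$

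The next theorem, proved in Appendix A.1, rules out any convergence guarantee beyond $1/3$ that is uniform over graphs.

**Theorem 3.** *Fix $\lambda>1/3$, an integer $T$, and nonincreasing functions $\omega_t:[0,1]\to[0,\infty)$. There is a noiseless instance with ratio $\lambda$ over $S_6$, with the normalized Hamming metric, on which either a denominator in (1) vanishes for some $t<T$, or $\epsilon(T)\ge1/3$.*

## 5 Exact Recovery Under Uniform Corruption

Section 5.1 states the results and Section 5.2 compares them with earlier bounds. Section 5.3 contains the main proof, and Section 5.4 checks its assumption for common groups.

### 5.1 Main Results

Throughout, $\operatorname{tr}$ is the normalized trace, $\operatorname{Tr}$ is the usual trace, and $|X|^2=\operatorname{tr}X^*X$ for a matrix $X$. The letters $\rho,\pi$ range over the nontrivial irreducible unitary representations of $\mathcal G$. Let $d_\rho$ be the dimension of $\rho$ and let $\psi_\rho=\operatorname{tr}\rho$. We say that the metric has *negative type* if
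$$D=\sum_\rho c_\rho(1-\psi_\rho),\qquad c_\rho=c_{\bar\rho}\ge0,\qquad\sum_\rho c_\rho<\infty.\tag{5}$$
Examples include the Hamming metric on $S_N$, the angular metric on $SO(2)$, and the chordal metric on any closed subgroup of $O(N)$.

**Theorem 4.** *Assume uniform corruption and a metric of negative type. Fix $\alpha,\delta>0$, and put $T=\lceil4/\alpha\rceil$ and $K=q^{-1/(T+1)}$. Run CEMP-B with*
$$\beta_t=K^{1-t}/q\quad(0\le t<T),\qquad\beta_T=n,\qquad\beta_{T+1+j}=2^jb\quad(j\ge0).$$
*There is $q_0>0$, depending only on $\mathcal G,d_{\mathcal G},\alpha,\delta$, such that for $q\le q_0$ each of the following holds with probability at least $1-1/n$.*

*(i) If $np^2\ge q^{-2-\alpha}\log n$, then $\epsilon(T+1)\le\delta$.*

*(ii) If $\mathcal G$ is finite, $np^2\ge q^{-2-\alpha}\log n$ and $b=1/q$, then $\epsilon(T+1+j)\le2^{-j}/(4b)$ for all $j\ge0$.*

*(iii) Let $\mathcal G$ be a Lie group of dimension $\kappa\ge1$, with $d_{\mathcal G}$ comparable to a Riemannian distance near the identity. If $np^2\ge q^{-2-4/\kappa-\alpha}\log n$ and $b=K^{1/4}q^{-1/\kappa}$, then the conclusion of (ii) holds.*

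The metric is an input of CEMP. On an infinite group it can be chosen to imitate the mode estimator of [1]. This gives the following observation, proved in Appendix A.2.

**Proposition 1.** *Assume uniform corruption over an infinite group. Choose $\tau>0$ so that $\{D<\tau\}$ has Haar measure at most $q^2/100$, and replace the metric by $\min(d_{\mathcal G}/\tau,1)$. Run CEMP-A with $1/\beta_0=1-q^2/2$ and $\beta_t=2^{t+1}$ for $t\ge1$. If $np^2q^2\ge C\log n$ for a large absolute constant $C$, then with probability at least $1-1/n$ we have $\epsilon(t)\le2^{-t-1}$ for all $t\ge1$.*

### 5.2 Sample Complexity Estimates

The table lists the exponent of $1/q$ sufficient for exact recovery by CEMP with triangles. On $SO(3)$, [1] uses the geodesic metric, while [2] and Theorem 4 use the chordal metric.

| Group | [1] | [2] | Theorem 4 | Proposition 1 |
|---|---|---|---|---|
| $\mathbb Z_2$, $S_N$ | $4$ | – | $2+\alpha$ | – |
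| $SO(2)$ | $8$ | – | $6+\alpha$ | $2$ |
| $SO(3)$ | $8$ | $14/3$ | $10/3+\alpha$ | $2$ |

The exponent cannot be below $2$. For a finite group, changing one $g_i^*$ changes the law of the data by $O(npq^2)$ in Kullback–Leibler divergence, so every estimator needs $npq^2\gtrsim1$. For an infinite group, a good edge has no good cycle with probability $(1-p^2q^2)^{n-2}$. Its inconsistencies are then almost surely positive, so its CEMP estimates cannot tend to zero.

### 5.3 Proof of Theorem 4

We bound the sensitivity of the weights to the data by induction on $t$. Low sensitivity implies concentration of entries (Lemma 1) and of certain operator norms (Lemma 2). These norms control the sensitivity at the next step (Lemma 3). We then compute the bias by differentiating in the inlier probability (Lemma 4).

#### 5.3.1 Preliminaries

Replacing $g_{ij}$ by $g_i^{*-1}g_{ij}g_j^*$, we may assume that all $g_i^*=\mathrm{id}$, so that $s_{ij}^*=D(g_{ij})$. The data are independent variables $\xi_e$ indexed by unordered pairs $e$. With probability $1-p$ the pair is absent. Otherwise $\xi_e=g_e$ has law $\theta\delta_{\mathrm{id}}+(1-\theta)\mathrm{Haar}$.

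The theorem concerns $\theta=q$. We keep the $\beta_t$ fixed and let $\theta$ vary in $[0,q]$. Put
$$A_e=\mathbf 1\{e\in E\},\quad a_e=\max(A_e,p),\quad m=np^2,\quad\sigma=\sqrt{\log n/m},\quad\mu_t=qK^t.$$
Terms involving an absent edge are understood to be zero. The hypotheses give $n\ge q^{-2}$ and
$$\beta_t=K/\mu_t\ \ (t<T),\qquad \mu_t\le\mu_T=1/K\ \ \text{and}\ \ K^t\sigma\le\mu_t/K^2\ \ (t\le T).\tag{6}$$

**Moment notation.** We write $X\prec x$ if $\|X\|_{L^{h\log n}}\le Cx$ for each fixed $h\ge1$. The constant may depend on $h$ and $T$, but not on $n,p,q,\theta$, representations or indices. This relation is preserved by sums, products, conditional expectations, averages with weights $c_\rho$, and maxima over $n^{O(1)}$ indices. It implies that $|X|\le C'x$ with probability at least $1-n^{-3}$. Since $m\ge\log n$, standard binomial moment bounds give
$$\sum_k a_{ik}a_{jk}\prec m\ \ (i\ne j),\qquad\sum_ka_{ik}\prec np,\qquad|E|\prec n^2p.\tag{7}$$

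**A bounded iteration.** Let $z=\sum_\rho c_\rho=\int D\le1$ and $\phi=z-D=\sum_\rho c_\rho\psi_\rho$. Write $\phi_{ijk}=\phi(g_{ij}g_{jk}g_{ki})$, so $|\phi_{ijk}|\le1$. Fix a smooth compactly supported function $\Phi$ with $\Phi(y,x)=\exp(y/x)$ whenever $|y|,|x-1|\le1/2$. Starting from $w(0)=A$, define
$$S_{ij}=\frac1m\sum_kw_{ik}w_{jk}\phi_{ijk},\qquad Z_{ij}=\frac1m\sum_kw_{ik}w_{jk},\qquad w_{ij}(t+1)=A_{ij}\Phi(\beta_tS_{ij},Z_{ij}),$$
where $w=w(t)$. These weights are uniformly bounded. We will see that with high probability they are the CEMP weights up to a common factor.

Let $W^\rho$ be the Hermitian matrix with blocks $w_{ij}\rho(g_{ij})$. The model is invariant under vertex permutations and under simultaneous conjugation of the measurements. By Schur's lemma,
$$\mathbb EW^\rho_{ij}=p\,\nu_t(\rho)I,\qquad\nu_t(\rho)=\nu_t(\bar\rho)\in\mathbb R .$$
The number $\nu_t(\rho)$ is the bias mentioned in Section 1.2. It vanishes at $\theta=0$. Indeed, every map $g_{ij}\mapsto h_ig_{ij}h_j^{-1}$ preserves the weights, and at $\theta=0$ it also preserves the law of the data.

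**Differences.** Choose a replacement value $\xi'_e$ for each pair $e$. Let $\Delta_eX$ be the change in $X$ when $\xi_e$ alone is replaced. *Every bound involving $\Delta_e$ includes a supremum over the replacement values.*

For a family $(x_f)_{f\in E}$, let $\nabla x$ be the matrix whose rows are edges $f$ and whose columns are all pairs $e$. Its entries are $\Delta_ex_f$ for $e\ne f$ and zero for $e=f$. For matrices of this shape, define
$$\|M\|_a=\|M\operatorname{diag}(\sqrt{a_e})\|,\qquad\|M\|_c^2=\max_e\sum_fM_{fe}^2,\qquad\|M\|_r^2=\max_f\sum_ea_eM_{fe}^2,$$
where $\|\cdot\|$ is the operator norm. For vectors $v_f$ in a Hilbert space and scalars $u_f$,
$$\sum_ea_e\Big|\sum_fM_{fe}v_f\Big|^2\le\|M\|_a^2\sum_f|v_f|^2,\qquad\sum_{e\in E}\Big|\sum_fM_{fe}u_f\Big|\le|E|\,\|M\|_a\max_f|u_f|.\tag{8}$$
Our induction hypothesis is that, uniformly in $\theta\in[0,q]$,
$$\|\nabla w(t)\|_a+\|\nabla w(t)\|_c\prec K^t,\qquad\|\nabla w(t)\|_r\prec1,\qquad\max_{f\in E}|w_f(t)-1|\prec1/K.\tag{$P_t$}$$
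It holds at $t=0$ because $\nabla A=0$.

**Two tools.** Let $Y$ be a bounded Hermitian matrix depending on independent variables. Let $Y^{(e)}$ result from resampling the $e$th variable, and let $\Sigma=\frac12\sum_e\mathbb E[(Y-Y^{(e)})^2\mid\xi]$. By [13, Theorem 4.2], for every integer $\ell\ge1$,
$$\mathbb E\operatorname{Tr}(Y-\mathbb EY)^{2\ell}\le(4\ell)^\ell\,\mathbb E\operatorname{Tr}\Sigma^\ell.\tag{9}$$
Resampling changes an absent pair with probability only $p$. Hence $\langle v,\Sigma v\rangle\le\sup_{\xi'}\sum_ea_e\|\Delta_eYv\|^2$. Applying (9) to the Hermitian dilation of a vector $X$, and using $\operatorname{Tr}\Sigma^\ell\le(\operatorname{Tr}\Sigma)^\ell$, we obtain
$$\sum_ea_e|\Delta_eX|^2\prec x^2\quad\Longrightarrow\quad|X-\mathbb EX|\prec x\sqrt{\log n}.\tag{10}$$

The second tool is a form of the Margulis–Russo formula. Conditioning on $E$ and differentiating the product measure gives, for bounded $X$,
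$$\Big|\frac{d}{d\theta}\mathbb EX\Big|\le2\,\mathbb E\sup_{\xi'}\sum_{e\in E}|\Delta_eX|,\tag{11}$$
where only replacements by group elements are needed.

#### 5.3.2 Concentration

**Lemma 1.** *Assume $(P_t)$. Let $U_{ij}=u_{ij}P(g_{ij})$ and $V_{ij}=v_{ij}Q(g_{ij})$, where $u,v\in\{A,w(t)\}$ and $P,Q$ are continuous functions into square matrices of operator norm at most $1$. Put $\bar U=\mathbb EU_{12}/p$ and $\bar V=\mathbb EV_{12}/p$. For $i\ne j$:*

*(a) $\big|\frac1{np}\sum_kU_{ik}-\bar U\big|\prec K^t\sigma$, and likewise for column sums;*

*(b) $\sum_ea_e|\Delta_e(UV)_{ij}|^2\prec K^{2t}m$;*

*(c) $\big|\frac1m(UV)_{ij}-\bar U\bar V\big|\prec K^t\sigma$.*

*Proof.* Let $M=\nabla u$ and $M'=\nabla v$.

(a) The difference $\Delta_e\sum_kU_{ik}$ equals $\sum_kM_{ik,e}P(g_{ik})$, plus a bounded term that occurs only if $i\in e$. By (7) and (8), its squares have $a_e$-weighted sum $\prec K^{2t}np$. Now apply (10), noting that the mean is $(n-1)p\bar U$.

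(b) The difference $\Delta_e(UV)_{ij}$ equals
$$\sum_{k\in N_{ij}}\big(M_{ik,e}v_{kj}+u_{ik}M'_{kj,e}+M_{ik,e}M'_{kj,e}\big)P(g_{ik})Q(g_{kj})$$
plus a bounded term. The bounded term occurs only if $e=ik$ with $kj\in E$, or $e=kj$ with $ik\in E$. It contributes $\prec m$ by (7). The two linear terms contribute $\prec K^{2t}m$ by (8). By Cauchy–Schwarz, the quadratic term contributes at most $\|M\|_c^2\,|N_{ij}|\,\|M'\|_r^2\prec K^{2t}m$.

(c) By (b) and (10), it suffices to estimate the mean $\mathbb E(UV)_{ij}=(n-2)\mathbb EU_{21}V_{13}$. Exchangeability gives
$$\mathbb E\Big(\sum_iU_{i1}\Big)\Big(\sum_jV_{1j}\Big)=(n-1)(n-2)\,\mathbb EU_{21}V_{13}+O(np).$$
Both sums have operator norm $\prec np$. By (a), the left side is therefore $n^2p^2(\bar U\bar V+O(K^t\sigma))$. Dividing by $(n-1)m$ completes the proof. $\square$

**Lemma 2.** *Assume $(P_t)$. Then $|\nu_t(\rho)|\le C\mu_t$. Moreover, there is a random variable $\Lambda\prec m\mu_t$ such that, for every vertex $i$ and all choices of $x_j,y_k\in\mathcal G$,*
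$$\Big\|\big(\sqrt{a_{ij}a_{ik}}\;w_{jk}\,\phi(x_jg_{jk}y_k)\big)_{j,k\ne i}\Big\|\le\Lambda.\tag{12}$$

*Proof.* Fix $\rho$, and put $\psi=\operatorname{Re}\psi_\rho$ and $X_t=\sum_{f\in E}w_f(t)\psi(g_f)$. Then
$$\mathbb EX_t=\tbinom n2p\,\nu_t(\rho),\qquad\Delta_eX_t=\sum_f(\nabla w)_{fe}\psi(g_f)+\Delta_e\big(w_e\psi(g_e)\big).\tag{13}$$
By (8) and (11), $|d\nu_t/d\theta|\le CK^t$. Integrating from $\theta=0$ proves the first claim.

For the second claim, fix $i$ and let $Y=(\sqrt{a_{ij}a_{ik}}\,W^\rho_{jk})_{j,k\ne i}$. Let $\bar Y$ be its conditional mean given the neighborhood of $i$.

We first bound $\bar Y$. The conditional mean of $W_{jk}^\rho$ is a scalar matrix $\zeta_{jk}I$. For fixed $j$ and $k\ne i,j$, symmetry shows that $\zeta_{jk}$ takes one value on the neighbors of $i$ and one value on the non-neighbors. The row-sum bound for the spectral radius gives
$$\|\bar Y\|\le\max_j\sum_ka_{ik}|\zeta_{jk}|=\max_j\Big(\Big|\sum_kA_{ik}\zeta_{jk}\Big|+p\Big|\sum_{k\ne i}(1-A_{ik})\zeta_{jk}\Big|\Big).$$
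The expression in parentheses is at most the conditional mean of
$$2\Big|\sum_kW^\rho_{jk}A_{ki}\Big|+p\Big|\sum_kW^\rho_{jk}\Big|+C.$$
This is $\prec m\mu_t$ by Lemma 1(a,c), the first claim and (6).

Next we bound $Y-\bar Y$. Under the conditioning, the $\xi_e$ remain independent and the $a_{ik}$ are constant. For a unit block vector $v$, apply (8) to each block $j$ of $\Delta_eYv$, treating the term with $jk=e$ separately. This gives
$$\sum_ea_e\|\Delta_eYv\|^2\le C(1+\|\nabla w\|_a^2)\sum_{j\ne k}a_{ij}a_{jk}a_{ik}\|v_k\|^2\le C(1+\|\nabla w\|_a^2)\max_{k\ne i}\sum_ja_{ij}a_{jk}.$$
Hence $\|\Sigma\|\prec K^{2t}m$. For $\ell$ of order $\log n$, (9) yields
$$\big(\mathbb E\,d_\rho^{-1}\operatorname{Tr}(Y-\bar Y)^{2\ell}\big)^{1/2\ell}\le CK^t\sqrt{m\log n}\le Cm\mu_t.$$

Finally, consider the matrix in (12) with $\psi_\rho$ in place of $\phi$. Its bilinear form at unit vectors $u,v$ is $\operatorname{tr}(PYQ)$. Here $P$ is the block row $(u_j\rho(x_j))_j$ and $Q$ is the block column $(v_k\rho(y_k))_k$, and both have operator norm $1$. By Hölder's inequality for Schatten norms,
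$$|\operatorname{tr}(PYQ)|\le\|\bar Y\|+\big(d_\rho^{-1}\operatorname{Tr}(Y-\bar Y)^{2\ell}\big)^{1/2\ell}$$
for every $\ell$. The supremum over $u,v,x,y$ is thus $\prec m\mu_t$, uniformly in $\rho$. Sum with weights $c_\rho$ and maximize over $i$. $\square$

#### 5.3.3 Propagation of the Sensitivity Bounds

Let $M=\nabla w(t)$. Define matrices $B$ and $J$, with rows indexed by edges, by
$$B_{ij,ik}=w_{jk}\phi_{ijk}\quad(ik\in E),\qquad J_{ij,ik}=w_{jk}\,\Delta_{ik}(w_{ik}\phi_{ijk})\quad(\text{any pair }ik).$$
Here $k\ne i,j$, either endpoint of the row may play the role of $i$, and all other entries are zero. The product $BM$ describes the effect of a replacement through the other weights, and $J$ describes its direct effect.

**Lemma 3.** *If $t<T$ and $(P_t)$ holds, then $(P_{t+1})$ holds and*
$$\Big\|\nabla w(t+1)-\frac{\beta_t}m(BM+J)\Big\|_a\prec K^t.\tag{14}$$

*Proof.* Expanding the products in $S$ gives the identity
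$$m\nabla S=BM+J+R^1+R^2+R^3,$$
where
$$R^1_{ij,e}=\sum_{k\in N_{ij}}M_{ik,e}M_{jk,e}\phi_{ijk},\qquad R^2_{ij,ik}=M_{jk,ik}\,\Delta_{ik}(w_{ik}\phi_{ijk}),$$
and $R^3$ cancels the entries $(f,f)$ of $BM+R^1$.

*Main terms.* Group the bilinear form of $B$ by the shared vertex $i$, and apply (12) with $x_j=g_{ij}$ and $y_k=g_{ki}$. Each pair has two endpoints, so $\|B\|\le2\Lambda$. The same argument, with $y_k$ equal to the old or the new value of $g_{ki}$, gives $\|J\|_a\le C\Lambda$. Each column of $J$ has $\prec m$ nonzero entries, all bounded. So $\|J\|_c\prec\sqrt m\le m\mu_t$. Thus $BM+J$ is $\prec m\mu_tK^t$ in both the $a$-norm and the $c$-norm.

*Remainders.* Let $M_e$ be column $e$ of $M$. Column $e$ of $R^1$ is the image of $M_eM_e^{\top}$ under the map
$$\Theta\mapsto\Big(\sum_{k\in N_{ij}}\phi_{ijk}\Theta_{ik,jk}\Big)_{ij\in E}.$$
Distinct edges $ij$ use disjoint entries of $\Theta$. The map therefore has norm $\prec\sqrt m$ from the Frobenius norm to $\ell_2$. Also $\|M_eM_e^\top\|_F\le\|M\|_c^2$, and
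$$\Big\|\sum_ev_e\sqrt{a_e}M_eM_e^\top\Big\|_F\le\|M\|_a\,\|\operatorname{diag}(v)M^\top\|_F\le\|M\|_a\|M\|_c\|v\|.$$
So $R^1$ is $\prec\sqrt mK^{2t}$ in both norms.

We have $\|R^2\|_c\le C\|M\|_c$. By (7), the support of each row of $R^2$ has total $a_e$-weight $\prec m$. Cauchy–Schwarz within each column then gives $\|R^2\|_a\prec\sqrt mK^t$. The entries of the diagonal matrix $R^3$ are at most $C(|N_{ij}|^{1/2}\|M\|_c+\|M\|_c^2)$.

All three remainders are thus $\prec\sqrt mK^{2t}\le m\mu_tK^{t-2}$, by (6). Consequently, in both norms,
$$\|\beta_t\nabla S\|\prec K^{t+1},\qquad\Big\|\beta_t\nabla S-\frac{\beta_t}m(BM+J)\Big\|\prec K^{t-1},\qquad\|\nabla Z\|\prec K^t.\tag{15}$$
For the last bound, repeat the argument with $\phi\equiv1$. In that case (12) holds with $\Lambda\prec m$, by the row-sum bound and (7).

*Rows and values.* Note that
$$S_{ij}=\frac1m\sum_\rho c_\rho\operatorname{tr}\big((W^\rho W^\rho)_{ij}\,\rho(g_{ji})\big).\tag{16}$$
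Lemma 1(b) and (6) give $\|\beta_t\nabla S\|_r+\|\nabla Z\|_r\prec1/K$. Lemmas 1(c) and 2 give $|S_{ij}|\prec\mu_t^2+K^t\sigma$. By $(P_t)$, we have $\mathbb Ew_{12}/p=1+O(1/K)$. Applying Lemma 1(c) also to $Z$, we conclude that
$$\max_{f\in E}\big(|\beta_tS_f|+|Z_f-1|\big)\prec1/K.\tag{17}$$

*The nonlinearity.* The function $\Phi$ is Lipschitz and $\Phi(0,1)=1$. This proves the column, row and value bounds in $(P_{t+1})$. Its gradient at $(0,1)$ is $(1,0)$. Taylor expansion in each row gives
$$\nabla w(t+1)=(I+D_1)\,\beta_t\nabla S+D_2\nabla Z+R^4.$$
Here $D_1,D_2$ are diagonal with entries $\prec1/K$, by (17), and $|R^4_{fe}|\le C(\beta_t\nabla S)_{fe}^2+C(\nabla Z)_{fe}^2$. For any matrix $L$, Cauchy–Schwarz yields
$$\sum_ea_e\Big(\sum_f|u_f|L_{fe}^2\Big)^2\le\|L\|_c^2\,\|L\|_r^2\,\|u\|^2.$$
Hence $\|R^4\|_a\prec K^t$. Together with (15), this proves (14) and the remaining bound in $(P_{t+1})$. $\square$

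It follows that $(P_t)$ holds for every $t\le T$.

#### 5.3.4 Growth of the Bias

**Lemma 4.** *Let $\gamma_\rho=c_\rho/d_\rho^2$. At $\theta=q$,*
$$\nu_T(\rho)=\mu_T\big(\gamma_\rho^{2^T-1}+O(1/K)\big).$$

*Proof.* Fix $\rho$ and $t<T$. Keep the notation $\psi$ and $X_t$ of (13), and abbreviate $\gamma=\gamma_\rho$ and $\nu_t=\nu_t(\rho)$. For $i\ne k$ and $y\in\mathcal G$, let
$$\Gamma_{ik}(y)=\frac1m\sum_jA_{ij}\psi(g_{ij})w_{jk}\phi(g_{ij}g_{jk}y)=\frac1m\sum_\pi c_\pi\operatorname{tr}\big((U^\pi W^\pi)_{ik}\pi(y)\big),$$
where $U^\pi_{ij}=A_{ij}\psi(g_{ij})\pi(g_{ij})$. Schur orthogonality gives
$$\bar U^\pi=\frac{\mathbf 1\{\pi\simeq\rho\}+\mathbf 1\{\pi\simeq\bar\rho\}}{2d_\rho^2}\,I+O(q).$$
By Lemmas 1(c) and 2,
$$\sup_y|\Gamma_{ik}(y)-\gamma\nu_t\psi(y)|\prec q\mu_t+K^t\sigma\le2/\beta_t.\tag{18}$$

Let $u_f=\psi(g_f)$, and consider replacements by group elements. For an edge $e=ik$, the entry $(u^\top B)_e/m$ equals $\Gamma_{ik}(g_{ki})+\Gamma_{ki}(g_{ik})$. The entry $(u^\top J)_e/m$ is the change of $w_e[\Gamma_{ik}(g_{ki})+\Gamma_{ki}(g_{ik})]$ when $w_e$ and $g_e$ take their new values and the functions $\Gamma$ are held fixed. Therefore (18) gives
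$$\frac{\beta_t}m(u^\top B)_e=2\beta_t\gamma\nu_t\,u_e+r_e,\qquad\frac{\beta_t}m(u^\top J)_e=2\beta_t\gamma\nu_t\,\Delta_e\big(w_e\psi(g_e)\big)+r_e',$$
with $\max_{e\in E}(|r_e|+|r'_e|)\prec1$.

By (13), $\Delta_eX_{t+1}=(u^\top\nabla w(t+1))_e+O(1)$. Substitute (14) and the last display, and bound the errors with (8). The main terms combine, again by (13), to give
$$\sum_{e\in E}\big|\Delta_eX_{t+1}-2\beta_t\gamma\nu_t\,\Delta_eX_t\big|\prec n^2pK^t.$$
Apply (11) to $X_{t+1}-cX_t$, where the constant $c$ equals $2\beta_t\gamma\nu_t$ at the current value of $\theta$. We obtain
$$\Big|\frac{d}{d\theta}\big(\nu_{t+1}-\beta_t\gamma\nu_t^2\big)\Big|\le CK^t.$$
Both biases vanish at $\theta=0$. Integrating up to $q$ gives
$$\nu_{t+1}/\mu_{t+1}=\gamma\,(\nu_t/\mu_t)^2+O(1/K).$$
Since $\nu_0=\mu_0$ at $\theta=q$, the lemma follows. $\square$

#### 5.3.5 Conclusion of the Proof

The last lemma is a variant of the local convergence argument in [1]. Let $v(b)=\int_{g\ne\mathrm{id}}\exp(-bD(g)/2)\,dg$.

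**Lemma 5.** *Suppose that $mq^2\ge C\log n$ for a large absolute constant $C$. With probability at least $1-n^{-2}$, every $G_{ij}$ is nonempty. If also $v(b)\le q/400$, then with the same probability CEMP-B satisfies*
$$\beta_t\ge b\ \text{ and }\ \epsilon(t)\le\frac1{4\beta_t}\quad\Longrightarrow\quad\epsilon(t+1)\le\frac1{8\beta_t}\qquad\text{for all }t.$$

*Proof.* Let $q_*\ge q$ be the probability that a measurement is correct, and let $\bar G=\mathbb E|G_{ij}|=(n-2)p^2q_*^2$. Put $x_k=s_{ik}^*+s_{jk}^*$ and $F_{ij}=\sum_{k\in B_{ij}}\exp(-bx_k/2)$. This is a sum over $k$ of independent variables in $[0,1]$. Its mean is at most
$$(n-2)p^2\big((q_*+v(b))^2-q_*^2\big)\le\bar G/190.$$
Chernoff and union bounds give $|G_{ij}|\ge\bar G/2$ and $F_{ij}\le\bar G/44$ for all pairs.

If $\epsilon(t)\le1/(4\beta_t)$, good cycles have weight at least $\exp(-1/2)$ and bad cycles have weight at most $\exp(1/2-\beta_tx_k)$. By (2) and $y\exp(-y)\le\exp(-y/2)$,
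$$|s_{ij}(t+1)-s_{ij}^*|\le\frac{\exp(1)\,F_{ij}}{\beta_t|G_{ij}|}\le\frac1{8\beta_t}.\qquad\square$$

*Proof of Theorem 4.* Take $\theta=q$. Choosing $q_0$ small makes $K$, $n$ and $mq^2/\log n$ as large as needed. The events used below fail with total probability $O(n^{-2})\le1/n$.

By (17), the arguments of $\Phi$ stay in the region where $\Phi(y,x)=\exp(y/x)$ for all $t<T$. Induction then shows that
$$s_f(t)=z-S_f/Z_f\quad(t\le T),\qquad w_f(t+1)=\exp\big(\beta_t(z-s_f(t))\big)\quad(t<T).$$
Indeed, the common factor $\exp(\beta_tz)$ cancels in (1).

At time $T$, apply Lemma 1(c) to (16) and to $Z$. Put $\eta=K^T\sigma$ and $\bar Z=(\mathbb Ew_{12}(T)/p)^2=1+O(1/K)$. There are a number $s_0$ and a constant $C_1\ge1$ such that every edge satisfies
$$|s_f(T)-s_0-H(g_f)|\le C_1\eta,\qquad H=\bar Z^{-1}\sum_\rho c_\rho\nu_T(\rho)^2(1-\operatorname{Re}\psi_\rho).$$
Note that $H\ge0$ and $H(\mathrm{id})=0$. Let $r=\sup\{D(g):H(g)<5C_1\eta\}$.

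Every edge $ij$ has a good cycle, by Lemma 5. Consider a cycle with $H(g_{ik})\ge5C_1\eta$ or $H(g_{jk})\ge5C_1\eta$. Since $\beta_T=n$, its weight relative to a good cycle is at most $\exp(-n\eta)\le\exp(-\sqrt n)$. Every other cycle has error at most $2r$, by (2). Hence
$$\epsilon(T+1)\le2r+n\exp(-\sqrt n)\le2r+q^2.\tag{19}$$

It remains to bound $r$. Fix a finite set $\mathcal R$ of representations with $c_\rho>0$, and let $D_{\mathcal R}=\sum_{\rho\in\mathcal R}c_\rho(1-\operatorname{Re}\psi_\rho)$. For small $q_0$, Lemma 4 gives $H\ge c\mu_T^2D_{\mathcal R}$ with a constant $c>0$. Since $\eta/\mu_T^2=K\sigma/q$,
$$H(g)<5C_1\eta\quad\Longrightarrow\quad D_{\mathcal R}(g)\le CK\sigma/q\le C/K.\tag{20}$$

(i) By (5), we can choose $\mathcal R$ with $D_{\mathcal R}\ge D-\delta/4$. Then (19) and (20) give $\epsilon(T+1)\le\delta$.

(ii) Choose $\mathcal R$ with $D_{\mathcal R}=D$. Since the group is finite, (20) forces $r=0$. So $\epsilon(T+1)\le q^2\le1/(4b)$. Also $v(b)\le\exp(-c/q)\le q/400$, and Lemma 5 applies repeatedly.

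(iii) The kernels of the representations with $c_\rho>0$ intersect trivially, because $D$ vanishes only at the identity. Closed subgroups of a compact Lie group satisfy the descending chain condition. Some finite set $\mathcal R$ therefore has a faithful direct sum, which is a smooth embedding. As $1-\operatorname{Re}\psi_\rho=|\rho-I|^2/2$, we get $D_{\mathcal R}\ge cD^2$.

The sample size assumption gives $K\sigma/q\le q^{2/\kappa}/K$, so $r\le Cq^{1/\kappa}K^{-1/2}$. By (19), $b\,\epsilon(T+1)\le CK^{-1/4}+q^{3/4}\le1/4$. Finally, $v(b)\le Cb^{-\kappa}=CqK^{-\kappa/4}\le q/400$, so Lemma 5 again applies. $\square$

**Remark (noisy inliers).** Part (i) remains true if the inliers are multiplied by i.i.d. noise with a fixed law $\chi$, with $q_0$ now depending on $\chi$. It suffices that $\chi$ is invariant under conjugation and inversion, and that $\hat\chi_\rho=\int\psi_\rho\,d\chi\ne0$ whenever $c_\rho>0$.

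To see this, replace $\delta_{\mathrm{id}}$ by $\chi$. The only change in Lemmas 1–4 is an extra factor $\hat\chi_\rho^{2^T}$ in the main term of Lemma 4. In deriving (19), replace the good cycle by one whose other two edges have $D\le\delta'$, for a small fixed $\delta'$. The Haar component supplies such a cycle for every edge with high probability. Since $H\le C\mu_T^2D$, the bound in (20) increases by at most $C\delta'$.

### 5.4 Metrics of Negative Type on Common Groups

The normalized character of a real representation is a convex combination of $1$ and the $\psi_\rho$. So (5) holds whenever $1-D$ is such a character. This covers the Hamming metric on $S_N$ and, through the regular representation, the discrete metric on every finite group.

On $SO(2)$, the angular metric is $|\vartheta|/\pi=4\pi^{-2}\sum_{j\ge1\text{ odd}}j^{-2}(1-\cos j\vartheta)$.

On a closed subgroup of $O(N)$, the chordal metric is $D(g)=\sqrt{(1-\operatorname{tr}g)/2}$. We have $\sqrt{1-x}=\sum_{j\ge1}b_j(1-x^j)$ with $b_j\ge0$ and $\sum_j b_j=1$. Since $(\operatorname{tr}g)^j$ is the normalized character of a tensor power, (5) follows.

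## 6 Conclusion

We identified $1/3$ as the adversarial threshold of CEMP with nonincreasing reweighting. We also showed that CEMP attains the optimal exponent of the inlier probability, up to an arbitrarily small loss.

Several questions remain. The threshold of CEMP-B lies between $0.28$ and $1/3$, and we have not determined it. For Lie groups with a fixed metric, we prove accurate estimation at exponent $2+\alpha$, but exact recovery only at $2+4/\dim\mathcal G+\alpha$. Theorem 4 does not cover the geodesic metric on $SO(3)$ or increasing schedules $\beta_t$.

## Appendix A: Supplementary Proofs

### A.1 Proof of Theorem 3

Let all $g_i^*=\mathrm{id}$. Fix a rational $\lambda'$ with $1/3<\lambda'<\min(\lambda,1)$, and a large $N$ such that $\lambda'N$ is an integer. To *give a child* to an edge $ij$ of level $\ell$ means to join a new vertex $k$ to $i$ and $j$ by two edges of level $\ell+1$.

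Start with a good edge of level $0$, and give it $N$ children with good edges. Give $N$ children to every edge $ij$ of levels $1,\dots,T+1$. For $(1-\lambda')N$ of them, both new edges are good. For the remaining *bad children*, both new edges carry permutations that are 3-cycles, so their corruption level is $1/2$:

* If $ij$ is good, use disjoint 3-cycles, so that $d_{ij,k}=1$.
* If $ij$ is bad, use $g_{jk}=g_{ki}=g_{ij}$, so that $d_{ij,k}=0$.

Finally, complete each edge of level $T+2$ to a clique, using $N$ new vertices and good edges. Every edge then has at least $N$ cycles, of which at most $\lambda'N+1$ are bad. The ratio is at most $\lambda$ for large $N$.

Suppose that no denominator vanishes. We claim that, for $t\le T$ and on levels $1,\dots,T+1-t$, good edges have $s_{ij}(t)\ge1/3$ and bad edges have $s_{ij}(t)\le1/3$. We argue by induction, treating the initialization as an update with $\omega_{-1}\equiv1$.

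Put $c=\omega_{t-1}(1/3)$. If $c=0$, the claim at time $t-1$ makes the denominator of the level-$0$ edge vanish. So $c>0$. An edge covered by the claim at time $t$ lies in its $N$ child triangles and in one parent triangle. Its bad children have weight at least $c^2$, its good children at most $c^2$, and its parent at most $\omega_{t-1}(0)^2$.

As $N\to\infty$, the bad children thus carry a fraction at least $\lambda'-o(1)$ of the weight, and the parent carries $o(1)$. A good edge gets $s_{ij}(t)\ge\lambda'-o(1)>1/3$. A bad edge gets $s_{ij}(t)\le(1-\lambda')/2+o(1)<1/3$. A single large $N$ works for all $t\le T$. At time $T$, the good edges of level $1$ have error at least $1/3$. $\square$

### A.2 Proof of Proposition 1

The Haar measure of an infinite compact group has no atoms, so $\tau$ exists. All distances below refer to the truncated metric. Given $g_{ij}$, the product around a bad cycle is Haar distributed. Chernoff and union bounds show that, with probability at least $1-1/n$, every edge satisfies:

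1. $|G_{ij}|\ge\frac34q^2|N_{ij}|>0$.
2. At most $\frac14q^2|N_{ij}|$ bad cycles have $d_{ij,k}<1$.
3. At most $\frac14|G_{ij}|$ bad cycles have both $s_{ik}^*<1$ and $s_{jk}^*<1$.

For the third property, the ratio of the expected count to $\mathbb E|G_{ij}|$ is at most $(1+q/100)^2-1\le0.021$.

Good edges then have $s_{ij}(0)\le1-\frac34q^2$, while edges with $s^*_{ij}=1$ have $s_{ij}(0)\ge1-\frac14q^2$. So the first step retains all good edges, and only edges with $s_{ij}^*<1$. Whenever step $t$ has this property, bad cycles carry at most $1/5$ of the weight, and $s_{ij}(t+1)\ge\frac45s_{ij}^*$. In particular, $\epsilon(1)\le1/5\le1/\beta_1$.

Suppose now that $t\ge1$, that $\epsilon(t)\le1/\beta_t$, and that $s_{ij}(t)\ge\frac45s^*_{ij}$ for all edges. Then step $t$ retains all good edges, and only edges with $s_{ij}^*\le5/(4\beta_t)<1$. By (2),
$$\epsilon(t+1)\le\frac15\cdot\frac5{2\beta_t}=\frac1{\beta_{t+1}}.$$
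This completes the induction. $\square$
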